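\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{informal}{Dual Lemma (informal)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{claim}{Claim}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vl}{\mathbf{l}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
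\newcommand{\G}{\mathcal{G}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sol}{Sol}

\title{An Approximation Theory of Sparse Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integer program can be solved in polynomial time if its objective is separable convex and its constraint matrix has bounded coefficients and bounded primal or dual treedepth. Without convexity the problem is NP-hard even for one constraint. We show that convexity is needed only for exact optimization. For fixed coefficient size and treedepth, there is a polynomial-time approximation scheme (PTAS) for maximizing \emph{any} nonnegative separable function, and for minimizing any nonnegative separable function with unimodal terms. The latter class includes fixed charges, economies of scale and support size. All numbers are in binary and all constraints are satisfied exactly.

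For packing and covering programs we remove the other two hypotheses as well. They have a PTAS, with arbitrary coefficients and nonnegative separable objectives, whenever the incidence graph of the matrix is planar, has bounded treewidth, or more generally excludes a fixed minor. This is a common generalization of the schemes of Frieze and Clarke for multidimensional knapsack and of Baker for planar independent set and vertex cover.

The main tool is a polynomial-size description of the nonconvex value function of a block, which approximates the objective but preserves the contribution to the linking constraints exactly. We compose such descriptions using mixed subdivisions of Minkowski sums and Graver bases. The method also covers 4-block programs, and continuous programs with arbitrary coefficients.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns integer programs in standard form,
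\begin{equation}
\min \text{ or } \max\ \{f(\vx) \mid A\vx=\vb,\ \vl\le\vx\le\vu,\ \vx\in\Z^n\}, \tag{IP}\label{IP}
\end{equation}
where $A\in\Z^{m\times n}$, $\vb\in\Z^m$, $\vl,\vu\in\Z^n$, and $f(\vx)=\sum_j f_j(x_j)$ is separable. We write $\Sol$ for the feasible set.

Three graphs describe the nonzero pattern of $A$. The \emph{incidence graph} joins row $i$ to column $j$ when $A_{i,j}\ne0$. The \emph{primal graph} joins two columns that have a common neighbor in the incidence graph, and the \emph{dual graph} does the same for rows. The \emph{treedepth} of the empty graph is $0$. That of a disconnected graph is the maximum over its components, and that of a connected graph $G$ is $1+\min_v\td(G-v)$. We write $\td_P(A)$ and $\td_D(A)$ for the treedepths of the primal and dual graphs, and put
\[
a:=\max\{2,\|A\|_\infty\},\qquad d:=\min\{\td_P(A),\td_D(A)\}.
\]

Eisenbrand, Hunkenschröder, Klein, Koutecký, Levin and Onn~\cite{EHK} proved that a separable convex function can be minimized over $\Sol$ in time $g(a,d)$ times a polynomial. They also showed that each of their three hypotheses is needed: the problem is NP-hard for separable concave objectives, for large coefficients, and for treewidth two. Convexity is a serious restriction in the transportation, table and stochastic models that motivate the theory, since it rules out set-up costs, quantity discounts, all-or-nothing rewards and sparsity. We ask what remains of these three barriers if a factor $1+\eps$ is conceded in the objective and nothing is conceded in the constraints.

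We assume that each $f_j$ is integer valued and is given by an evaluation oracle, together with a partition of $[l_j,u_j]$ into intervals on which it is monotone. Some such information is necessary, because with a bare oracle even a function of one variable cannot be optimized. The input length $L$ counts $A,\vb,\vl,\vu$, these partitions, and the bit length of the largest value $|f_j|$. We call $f$ \emph{nonnegative} if every $f_j$ is. We call it \emph{unimodal} if $f_j(y)\le\max\{f_j(x),f_j(z)\}$ for all $j$ and all $x\le y\le z$. Convex functions and monotone functions are unimodal.

\begin{theorem}\label{thm:main}
There is a computable function $g$ with the following property. Given a feasible instance of~\eqref{IP} with nonnegative $f$, and given $0<\eps<1$, one can find in time $(L/\eps)^{g(a,d)/\eps^{d+1}}$
\begin{enumerate}
\item a point $\vx\in\Sol$ with $f(\vx)\ge(1-\eps)\max_{\Sol}f$, and
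\item if $f$ is unimodal, a point $\vx\in\Sol$ with $f(\vx)\le(1+\eps)\min_{\Sol}f$.
\end{enumerate}
If $d=\td_P(A)$, then the time is $(L/\eps)^{g(a,d)}$ and part~2 holds without unimodality.
\end{theorem}

Let $f_{\max}:=\sum_j(\max f_j-\min f_j)$. Applying part~1 to the functions $\max f_j-f_j$ gives a guarantee with no assumption on sign or shape.

\begin{corollary}
For fixed $a,d,\eps$ and every separable $f$, a point $\vx\in\Sol$ with $f(\vx)\le\min_{\Sol}f+\eps f_{\max}$ can be found in polynomial time, provided $\Sol\neq\emptyset$.
\end{corollary}

The bounds on $a$ and $d$ cannot be dropped from Theorem~\ref{thm:main}, since without them feasibility is NP-hard. Feasibility is trivial, however, for packing and covering programs:
\begin{gather}
\max\{f(\vx)\mid A\vx\le\vb,\ \mathbf 0\le\vx\le\vu,\ \vx\in\Z^n\},\tag{Pack}\label{Pack}\\
\min\{f(\vx)\mid A\vx\ge\vb,\ \mathbf 0\le\vx\le\vu,\ \vx\in\Z^n\},\tag{Cov}\label{Cov}
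\end{gather}
where $A$ is nonnegative. For these, all three barriers can be passed at once.

\begin{theorem}\label{thm:minor}
Fix $h$ and $\eps>0$. Problems~\eqref{Pack} and~\eqref{Cov} can be approximated within a factor $1+\eps$ in polynomial time, for every nonnegative separable $f$ and every nonnegative integer matrix $A$ whose incidence graph has no $K_h$ minor. The entries of $A$ are arbitrary and are given in binary.
\end{theorem}

Theorem~\ref{thm:main} also extends to 4-block matrices (Theorem~\ref{thm:4block}). For continuous variables and step-function objectives it holds with no bound on $a$ (Theorem~\ref{thm:cont}).

Our schemes are polynomial for fixed parameters. They are not fixed-parameter algorithms, and their exponents are large. Part of this is unavoidable: already for dual treedepth $3$ and entries in $\{0,\pm1\}$, the exponent must grow with $1/\eps$ unless $\mathsf{FPT}=\mathsf{W[1]}$ (Proposition~\ref{prop:eptas}). Without unimodality, the minimum cannot be approximated within any factor (Proposition~\ref{prop:unimodal}).

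\medskip

The difficulty lies in exact feasibility. A block of variables interacts with the rest of the program through its contribution $W\vx\in\Z^r$ to a few linking rows. This vector takes exponentially many values, and rounding it would violate the constraints. For convex objectives one avoids the problem by iterative augmentation, because local optima are global. That fails here. Our replacement is the following structural fact.

\begin{informal}
Let $A$ have bounded dual treedepth, let $W$ have a bounded number of rows, and let both have bounded entries. Then one can list polynomially many boxes with the following property. For every $\vx^*\in\Sol$, some box contains a solution $\vx$ with $W\vx=W\vx^*$, and all points of that box are nearly as good as $\vx^*$.
\end{informal}

Thus the nonconvex value function is approximated, at all right-hand sides simultaneously, by polynomially many feasibility problems.

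\subsection{Related Work}

\paragraph{Approximation schemes.}
A PTAS returns a feasible solution within a factor $1+\eps$ of the optimum, in polynomial time for each fixed $\eps$. It is an EPTAS if the exponent of the polynomial does not depend on $\eps$, and an FPTAS if the time is polynomial in $L$ and $1/\eps$. Table~\ref{tab} compares our results with the closest ones known to us.

\begin{table}[t]
\small
\begin{tabularx}{\textwidth}{XXX}
\toprule
Type of instance & Previously & This paper\\
\midrule
Bounded $a$ and $\td_D$ & Separable convex, exact~\cite{EHK} & Nonconvex, PTAS (Thm~\ref{thm:main})\\
Bounded $a$ and $\td_P$ & Separable convex, exact~\cite{EHK} & Nonconvex, FPTAS (Thm~\ref{thm:main})\\
4-block & Linear or separable convex, exact~\cite{DEGKO,JOW,KLL} & Nonconvex, PTAS (Thm~\ref{thm:4block})\\
Continuous, nonconvex & Few linking rows, additive error~\cite{AE,UB} & Bounded $d$, step functions, PTAS (Thm~\ref{thm:cont})\\
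Packing and covering, large coefficients & PTAS for few rows~\cite{FC} and for minor-free demand matching~\cite{AF} & PTAS for all minor-free incidence graphs (Thm~\ref{thm:minor})\\
\bottomrule
\end{tabularx}
\caption{Comparison with earlier work. The theorems state the precise conditions on the objective.}\label{tab}
\end{table}

\paragraph{Work prior to 2019.}
Frieze and Clarke~\cite{FC} approximate multidimensional knapsack by guessing the most valuable items and rounding a basic solution. We use this idea with whole blocks in place of items. For nonconvex separable problems with few linking rows, the Shapley--Folkman lemma gives an additive error equal to the nonconvexity of a few terms~\cite{AE,UB}. That error need not be small relative to the optimum, and the argument does not produce integer solutions of equations.

FPTASs are known when the state of a dynamic program is one number. Examples are lot-sizing~\cite{HW}, the framework of Halman et al.~\cite{Hal}, and two-terminal network design on series-parallel graphs~\cite{CFLP}. Other nonconvex results bound the dimension~\cite{DHKW}, the number of nonlinear variables~\cite{DP}, or the rank of the objective~\cite{DHORW}. Bienstock and Muñoz~\cite{BM} handle polynomial programs of bounded treewidth but allow the constraints to be violated slightly.

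On planar graphs, Baker's shifting technique~\cite{Baker} was extended to Boolean formulas by Khanna and Motwani~\cite{KM}. Ahmadian and Friggstad~\cite{AF} gave a PTAS for demand matching in minor-free graphs. This is a packing problem with large coefficients and two nonzeros per column, and it is the closest predecessor of Theorem~\ref{thm:minor} that we know.

\paragraph{Subsequent work.}
The exact theory of~\cite{EHK} has been made faster~\cite{CEH} and extended to certain large entries~\cite{CKL}. Ligthart~\cite{Lig} showed that value functions of separable convex programs are periodically convex, and 4-block programs were recently shown to be fixed-parameter tractable~\cite{JOW,KLL}. These results concern linear or convex objectives. Brinkop et al.~\cite{BCC} approximate $n$-fold programs with resource augmentation, that is, with relaxed constraints. Dvořák~\cite{Dv} formalized repeated shifting as a game, which we use in Section~\ref{sec:minor}. Mezei, Wrochna and Živný~\cite{MWZ} applied this game to valued constraint satisfaction with explicitly listed relations. A knapsack constraint of unbounded arity is too large to list in that way.

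\paragraph{Organization.}
Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:beyond} extends the method and proves Theorem~\ref{thm:minor}. Section~\ref{sec:apps} gives applications, and Section~\ref{sec:hard} gives lower bounds.

\section{An Approximation Scheme for IP with Small Treedepth and Coefficients}\label{sec:main}

Intervals and boxes consist of integer points, except in Section~\ref{sec:cont}. We write $\vx\sqsubseteq\vy$ if $x_jy_j\ge0$ and $|x_j|\le|y_j|$ for all $j$. The \emph{Graver basis} $\G(A)$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in $\ker A$. Their largest $\ell_1$- and $\ell_\infty$-norms are $g_1(A)$ and $g_\infty(A)$. From now on $a$ and $d$ denote upper bounds, and $g$ denotes a computable function that may change between statements. We use the following facts, all of which can be found in~\cite{EHK}.

\begin{proposition}[\cite{EHK}]\label{prop:ehk}
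Let $A\in\Z^{m\times n}$ and $\|A\|_\infty\le a$.
\begin{enumerate}
\item[(a)] Every integer $\vx\in\ker A$ is a sum of elements $\vg\in\G(A)$ with $\vg\sqsubseteq\vx$, repetitions allowed.
\item[(b)] $g_1(A)\le(2ma+1)^m$.
\item[(c)] If $\td_D(A)\le d$, then $g_1(A)\le\gamma:=(3a2^d)^{2^d}$. If $\td_P(A)\le d$, then $g_\infty(A)\le g(a,d)$.
\item[(d)] If the objective is linear and $\Sol\ne\emptyset$, then every optimum of the continuous relaxation is within $\ell_\infty$-distance $n\,g_\infty(A)$ of an integer optimum.
\item[(e)] If $\min\{\td_P(A),\td_D(A)\}\le d$, then in time $g(a,d)\poly(L)$ one can optimize a linear function over $\Sol$ or find that $\Sol=\emptyset$.
\end{enumerate}
\end{proposition}

We often use one consequence of~(a). If $\vx,\vx'\in\Sol$ and $\vx'-\vx=\sum_t\vg_t$ as in~(a), then adding any subset of the $\vg_t$ to $\vx$ gives a point of $\Sol$ that lies coordinatewise between $\vx$ and $\vx'$.

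Sections~\ref{sec:boxes}--\ref{sec:td} develop the ingredients, and Section~\ref{sec:proof} combines them.

\subsection{Steps, Boxes and Covers}\label{sec:boxes}

We begin with a standard rounding of the objective; compare~\cite{Hal}.

\begin{lemma}[Rounding]\label{lem:round}
Let $f$ be nonnegative. In time $\poly(L,1/\eps)$ one can compute a nonnegative integer-valued separable $\tilde f$ with $\tilde f\le f\le(1+\eps)\tilde f$, and a partition of each $[l_j,u_j]$ into intervals on which $\tilde f_j$ is constant. If $f$ is unimodal, so is $\tilde f$.
\end{lemma}
\begin{proof}
Keep the leading $\lceil\log_2(1/\eps)\rceil+1$ binary digits of $f_j(x)$ and set the others to zero. This gives the two inequalities and leaves $O(L/\eps)$ possible values. Truncation is a nondecreasing map, so it preserves monotonicity and unimodality. On each monotone piece, binary search finds the points where the value changes.
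\end{proof}

We treat both parts of Theorem~\ref{thm:main} together. Thus we have a nonnegative unimodal \emph{cost} $f$ and a nonnegative \emph{profit} $p$, either of which may be zero. Until Section~\ref{sec:proof} we assume that each $[l_j,u_j]$ is explicitly partitioned into intervals, called \emph{steps}, on which $f_j$ and $p_j$ are constant.

A \emph{box} is a product of intervals, each of which is a union of consecutive steps. Its cost and profit are the worst values attained on it:
\[
f(Q):=\max_{\vx\in Q}f(\vx),\qquad p(Q):=\min_{\vx\in Q}p(\vx).
\]
Both are easy to compute and are additive over products of boxes. The \emph{join} $Q\vee Q'$ is the smallest box containing $Q$ and $Q'$. A unimodal function attains its maximum on an interval at an endpoint. Hence
\begin{equation}\label{eq:join}
f(Q\vee Q')\le f(Q)+f(Q'),\qquad p(Q\vee Q')\ge0 .
\end{equation}
This is the only use of unimodality.

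\begin{definition}[Cover]
Let $S$ be the feasible set of an instance of~\eqref{IP}, let $W\in\Z^{r\times n}$ with $r\ge1$, and let $\alpha\ge1$. A family $\QQ$ of boxes is an \emph{$\alpha$-cover of $(S,W)$} if for every $\vx^*\in S$ there are $Q\in\QQ$ and $\vx\in S\cap Q$ with
\[
W\vx=W\vx^*,\qquad f(Q)\le\alpha f(\vx^*),\qquad p(Q)\ge p(\vx^*)/\alpha .
\]
\end{definition}

Adding boxes to a cover leaves it a cover.

\subsection{Listing Patterns}

By the Shapley--Folkman lemma, a point in a sum of convex hulls in $\R^k$ can be written so that all but $k$ summands are original points. We need polynomially many such representations that serve all points of the sum. The cells of a regular mixed subdivision~\cite{HS} provide them.

Let $V_1,\dots,V_N$ be disjoint nonempty finite sets of \emph{options}, let $V$ be their union, and let $\phi\colon V\to\Z^k$. A \emph{pattern} is a tuple $T=(T_1,\dots,T_N)$ of nonempty sets $T_i\subseteq V_i$ with $\sum_i(|T_i|-1)\le k$. Call $i$ \emph{mixed} if $|T_i|>1$. A pattern has at most $k$ mixed indices, and they hold at most $2k$ options in total.

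\begin{proposition}[{\cite[Chapter 13]{BPR}}]\label{prop:signs}
Given rational polynomials of fixed degree in a fixed number of real variables, one can list in polynomial time all the sign vectors that they realize.
\end{proposition}

\begin{lemma}[Pattern Lemma]\label{lem:pattern}
For fixed $k$, one can compute in polynomial time a list of patterns such that every $\vs\in\sum_i\conv\phi(V_i)$ lies in $\sum_i\conv\phi(T_i)$ for some listed $T$.
\end{lemma}
\begin{proof}
Let $B$ be the matrix with a column $(\ve_i,\phi(v))\in\Z^{N+k}$ for each $i$ and each $v\in V_i$. Hadamard's inequality gives an integer $\Lambda$ of polynomial bit length that bounds all subdeterminants of $B$. Number the options $1,\dots,|V|$ and give option $v$ the height $\omega_v:=(\Lambda+1)^v$. Then $\sum_v\mu_v\omega_v\ne0$ for every nonzero integer vector $\mu$ with $\|\mu\|_\infty\le\Lambda$.

For $\vc\in\R^k$, let $T_i(\vc)$ be the set of $v\in V_i$ that minimize $\omega_v+\vc\,\phi(v)$, and let $m_i$ be the minimum. We claim that the columns of $B$ indexed by $\bigcup_iT_i(\vc)$ are linearly independent. Otherwise, Cramer's rule gives a nonzero integer $\mu\in\ker B$ supported on them with $\|\mu\|_\infty\le\Lambda$. But then
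\[
\sum_v\mu_v\omega_v=\sum_v\mu_v\bigl(\omega_v+\vc\,\phi(v)\bigr)=\sum_im_i\sum_{v\in V_i}\mu_v=0,
\]
a contradiction. So $\sum_i|T_i(\vc)|\le N+k$, and $T(\vc)$ is a pattern.

Given $\vs$, take an optimum $\lambda$ of $\min\{\omega\lambda\mid B\lambda=(\mathbf 1,\vs),\ \lambda\ge0\}$. By complementary slackness, $\lambda$ is supported on $T(\vc)$ for some $\vc$. It therefore suffices to list all patterns $T(\vc)$. Each is determined by the signs of the affine functions
\begin{equation}\label{eq:signs}
\omega_v-\omega_{v'}+\vc\bigl(\phi(v)-\phi(v')\bigr),\qquad v,v'\in V,
\end{equation}
of $\vc$, so Proposition~\ref{prop:signs} applies.
\end{proof}

\subsection{Restoring Integrality}\label{sec:integrality}

In this subsection and the next, $A$ is block diagonal with blocks $A_1,\dots,A_N$, and $\td_D(A)\le d$. A zero column counts as a block with no rows. Accordingly $\Sol=S_1\times\dots\times S_N$, $\vx=(\vx^1,\dots,\vx^N)$, and $W=(W_1~\cdots~W_N)$ has $r$ rows. We assume $\|A\|_\infty,\|W\|_\infty\le a$. Every $\vg\in\G(A)$ is supported in one block, and by Proposition~\ref{prop:ehk}(c)
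\[
\|W\vg\|_\infty\le\Gamma:=a\gamma .
\]

The first lemma supplies the options. Its proof is the edge-direction argument of~\cite{DHORW}.

\begin{lemma}[Vertex Lemma]\label{lem:vertex}
Given a box $Q$ for block $i$, one can compute in time $g(a,d,r)\poly(L)$ a set $X_Q\subseteq S_i\cap Q$ with $\conv(W_iX_Q)=\conv\bigl(W_i(S_i\cap Q)\bigr)$.
\end{lemma}
\begin{proof}
If $S_i\cap Q=\emptyset$, take $X_Q:=\emptyset$. Otherwise, consider the hyperplanes in $\R^r$ orthogonal to the nonzero integer vectors of $\ell_\infty$-norm at most $\Gamma$. Pick an integer point $\vc$ in each open cell of this arrangement. Use Proposition~\ref{prop:ehk}(e) to find a maximizer $\vx_{\vc}$ of $\vc W_i\vx$ over $S_i\cap Q$, and let $X_Q$ be the set of these maximizers.

Let $\vc'$ lie in the same cell as $\vc$. Then $\vc'W_i\vg$ and $\vc W_i\vg$ have the same sign for every $\vg\in\G(A_i)$. So no feasible Graver step improves $\vx_{\vc}$ for $\vc'W_i$, and by Proposition~\ref{prop:ehk}(a) it is optimal for $\vc'W_i$. Every vertex of $\conv(W_i(S_i\cap Q))$ is the unique maximizer of some $\vc'$ in an open cell, so it belongs to $W_iX_Q$.
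\end{proof}

The second lemma replaces a convex combination by an integer solution of the block, at the price of a bounded error in the linking rows.

\begin{lemma}[Mixing Lemma]\label{lem:mix}
Let $\vx_1,\dots,\vx_q\in S_i\cap Q$ for a box $Q$, and let $\vy=\sum_t\lambda_t\vx_t$ be a convex combination. Then some $\bar\vx\in S_i\cap Q$ satisfies $\|W_i(\bar\vx-\vy)\|_\infty\le(q-1)r\Gamma$.
\end{lemma}
\begin{proof}
Use induction on $q$. If $\lambda_q=1$, take $\bar\vx:=\vx_q$. Otherwise write $\vy=(1-\lambda_q)\vy'+\lambda_q\vx_q$, where $\vy'$ is a convex combination of the first $q-1$ points. Let $\vx'$ be the point given by induction for $\vy'$, and decompose $\vx_q-\vx'=\sum_t\vg_t$ by Proposition~\ref{prop:ehk}(a). The polytope
\[
\Bigl\{\mu \Bigm| 0\le\mu_t\le1 \text{ for all } t,\ \sum_t\mu_tW_i\vg_t=\lambda_qW_i(\vx_q-\vx')\Bigr\}
\]
contains $\lambda_q\mathbf 1$. So it has a vertex $\mu$, and $\mu$ has at most $r$ fractional entries.

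Put $\bar\vx:=\vx'+\sum_t\lfloor\mu_t\rfloor\vg_t\in S_i\cap Q$. Then $W_i\bar\vx$ is within $r\Gamma$ of $(1-\lambda_q)W_i\vx'+\lambda_qW_i\vx_q$. The latter point is within $(q-2)r\Gamma$ of $W_i\vy$.
\end{proof}

The third lemma removes a bounded error by changing boundedly many blocks. It is in the spirit of the proximity arguments of~\cite{EW,CEH}.

\begin{lemma}[Repair Lemma]\label{lem:repair}
Let $\bar\vx,\vx\in\Sol$ and $\|W(\vx-\bar\vx)\|_\infty\le D$, where $D\ge\Gamma$. Then there is $\vz\in\Sol$, coordinatewise between $\bar\vx$ and $\vx$, such that $W\vz=W\vx$ and $\vz$ differs from $\bar\vx$ in at most $(2rD+1)^r$ blocks.
\end{lemma}
\begin{proof}
Decompose $\vx-\bar\vx$ by Proposition~\ref{prop:ehk}(a), and put $\vs:=W(\vx-\bar\vx)$. Let $\vg_1,\dots,\vg_q$ be a smallest subcollection of the summands with $\sum_tW\vg_t=\vs$, and put $\vz:=\bar\vx+\sum_t\vg_t$. It remains to bound $q$.

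The all-ones vector lies in the kernel of the matrix $(W\vg_1~\cdots~W\vg_q~{-\vs})$. Suppose another nonzero $0/1$ vector did too. Then it or its complement would avoid the last column, and we could delete the corresponding $\vg_t$, contrary to minimality. So the all-ones vector is a Graver element of this matrix, and $q+1\le(2rD+1)^r$ by Proposition~\ref{prop:ehk}(b).
\end{proof}

The algorithm never computes $\bar\vx$ or $\vz$. It only lists boxes, one of which contains $\vz$.

\subsection{Composing Covers}

\begin{lemma}[Composition Lemma]\label{lem:compose}
Let $0<\eps\le1$. Given an $\alpha$-cover $\QQ_i$ of $(S_i,W_i)$ for each $i$, one can compute an $\alpha(1+\eps)$-cover of $(\Sol,W)$ in time $\sigma^{g(a,d,r)/\eps}$. Here $\sigma$ is the total length of the instance and the given covers.
\end{lemma}
\begin{proof}
Put
\[
k:=r+2,\qquad D:=kr\Gamma,\qquad R:=(2rD+1)^r,\qquad \kappa:=\lceil2(2k+R)/\eps\rceil .
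\]
An \emph{option} of block $i$ is a pair $v=(Q_v,\vx_v)$ with $Q_v\in\QQ_i$ and $\vx_v\in X_{Q_v}$, where $X_{Q_v}$ is given by Lemma~\ref{lem:vertex}. Its vector is
\[
\phi(v):=\bigl(W_i\vx_v,\ f(Q_v),\ p(Q_v)\bigr)\in\Z^k .
\]

\emph{Algorithm.} Go through all combinations of the following choices.
\begin{enumerate}
\item Choose a set $H$ of at most $2\kappa$ \emph{heavy} blocks, and a box $Q_i\in\QQ_i$ for each $i\in H$.
\item Choose thresholds $\theta_f$ and $\theta_p$, each equal to zero or to the cost or profit of a given box. For $i\notin H$, let $V_i$ be the set of options of block $i$ with $f(Q_v)\le\theta_f$ and $p(Q_v)\le\theta_p$. Skip this choice if some $V_i$ is empty.
\item Choose a pattern $T$ from the list of Lemma~\ref{lem:pattern} for $(V_i)_{i\notin H}$. Put $Q_i:=\bigvee_{v\in T_i}Q_v$ for $i\notin H$.
\item Choose a set $J$ of at most $R$ blocks outside $H$, and a box $Q_i'\in\QQ_i$ for each $i\in J$. Replace $Q_i$ by $Q_i\vee Q_i'$ for $i\in J$.
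\end{enumerate}
For each combination, output $Q:=Q_1\times\dots\times Q_N$. The running time is as claimed.

\emph{The right choices.} Fix $\vx^*\in\Sol$. The given covers provide boxes $Q_i^*\in\QQ_i$ and points $\vx^i\in S_i\cap Q_i^*$ such that $\vx=(\vx^1,\dots,\vx^N)$ satisfies $W\vx=W\vx^*$, and
\[
F:=\sum_if(Q_i^*)\le\alpha f(\vx^*),\qquad P:=\sum_ip(Q_i^*)\ge p(\vx^*)/\alpha .
\]
Let $H$ consist of the blocks with $f(Q_i^*)>F/\kappa$ or $p(Q_i^*)>P/\kappa$. There are at most $2\kappa$ of them, and we choose $Q_i:=Q_i^*$ for each. Let $\theta_f\le F/\kappa$ and $\theta_p\le P/\kappa$ be the largest cost and the largest profit among the boxes $Q_i^*$ with $i\notin H$, or zero if there are none.

For $i\notin H$, all options with box $Q_i^*$ belong to $V_i$. By Lemma~\ref{lem:vertex}, the vector $(W_i\vx^i,f(Q_i^*),p(Q_i^*))$ lies in $\conv\phi(V_i)$. By Lemma~\ref{lem:pattern}, there are a listed pattern $T$ and convex coefficients $(\lambda_v)_{v\in T_i}$ for each $i\notin H$ with
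\begin{equation}\label{eq:pattern}
\sum_{i\notin H}\sum_{v\in T_i}\lambda_v\phi(v)=\sum_{i\notin H}\bigl(W_i\vx^i,\ f(Q_i^*),\ p(Q_i^*)\bigr).
\end{equation}

For $i\notin H$, apply Lemma~\ref{lem:mix} to $\sum_{v\in T_i}\lambda_v\vx_v$ to get $\bar\vx^i\in S_i\cap\bigvee_{v\in T_i}Q_v$. For $i\in H$, put $\bar\vx^i:=\vx^i$. By~\eqref{eq:pattern},
\[
\|W(\vx-\bar\vx)\|_\infty\le\sum_{i\notin H}(|T_i|-1)\,r\Gamma\le D .
\]
Lemma~\ref{lem:repair} gives $\vz\in\Sol$ between $\bar\vx$ and $\vx$ with $W\vz=W\vx^*$. Let $J$ be the set of blocks in which $\vz$ differs from $\bar\vx$. Then $|J|\le R$ and $J\cap H=\emptyset$. Choose $Q_i':=Q_i^*$ for $i\in J$. The resulting box $Q$ contains $\vz$.

\emph{Cost.} Consider the boxes before step~4. By~\eqref{eq:pattern}, the heavy and the unmixed blocks together cost at most $F$. The mixed blocks hold at most $2k$ options, so by~\eqref{eq:join} they cost at most $2k\theta_f$. Step~4 adds at most $R\theta_f$. Hence
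\[
f(Q)\le F+(2k+R)F/\kappa\le(1+\eps)F .
\]

\emph{Profit.} Each block outside $H$ contributes at most $\theta_p$ to the last coordinate of the left side of~\eqref{eq:pattern}. It contributes the same amount to $p(Q)$ unless it is mixed or belongs to $J$, and in those cases it contributes at least zero. Hence
\[
p(Q)\ge P-(k+R)P/\kappa\ge(1-\eps/2)P\ge P/(1+\eps).\qedhere
\]
\end{proof}

\subsection{Dual and Primal Treedepth}\label{sec:td}

\begin{lemma}[Dual Lemma]\label{lem:dual}
Let $\td_D(A)\le d$, let $W$ have $r$ rows, let $\|A\|_\infty,\|W\|_\infty\le a$, and let $0<\eps\le1$. A $(1+\eps)^{d+1}$-cover of $(\Sol,W)$ can be computed in time $L^{g(a,d,r)/\eps^{d+1}}$.
\end{lemma}
\begin{proof}
We may discard zero rows of $A$. Use induction on $d$, for all $r$ at once. Split $A$ into blocks: one for each component of the dual graph and one for each zero column. For a zero column, the steps of its variable form a $1$-cover. If $d=0$, there are no other blocks.

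Any other block $A_i$ has a row whose removal leaves dual treedepth at most $d-1$. Move this row from $A_i$ to $W_i$. This gives a feasible set $S_i'\supseteq S_i$ and a matrix $W_i'$ with $r+1$ rows. By induction, compute a $(1+\eps)^d$-cover of $(S_i',W_i')$. It is also a cover of $(S_i,W_i)$: if $\vx^*\in S_i$, $\vx\in S_i'$ and $W_i'\vx=W_i'\vx^*$, then $\vx$ satisfies the moved row, so $\vx\in S_i$.

Now apply Lemma~\ref{lem:compose}. There are $d+1$ levels, and each raises the size to a power at most $g(a,d,r)/\eps$.
\end{proof}

For primal treedepth the rounded problem can be solved exactly. The reason is that the bound on $g_1$ applies to the transpose of $A$.

\begin{lemma}[Primal Lemma]\label{lem:primal}
Let $\td_P(A)\le d$, and let each $f_j$ be affine on each step and otherwise arbitrary. Then $f$ can be minimized and maximized over $\Sol$ exactly in time $L^{g(a,d)}$.
\end{lemma}
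\begin{proof}
Let $E$ be the set of all entries of $\vb$ and all endpoints of steps. Let $Q$ be the product of steps containing some optimum, so that $f$ is affine on $Q$. Let $\vy$ be an optimal vertex of $\{\vx\in\conv Q\mid A\vx=\vb\}$ for this affine function. By Proposition~\ref{prop:ehk}(d), some optimum $\vz\in\Sol\cap Q$ has $\|\vz-\vy\|_\infty\le n\,g_\infty(A)$.

We have $B\vy=\vs$, where $B$ consists of $n$ linearly independent rows of $\binom AI$ and $\vs\in E^n$. Fix $j$. The kernel of $(B^\top~\ve_j)$ is a line. Its primitive integer generator $(\mu,-q)$ with $q>0$ is a Graver element. The dual graph of $(B^\top~\ve_j)$ is a subgraph of the primal graph of $A$, so $\|\mu\|_1+q\le\gamma$. From $B^\top\mu=q\ve_j$ we get $y_j=\mu\vs/q$. Thus $y_j$ is a signed sum of at most $\gamma$ elements of $E$, divided by a positive integer at most $\gamma$.

Let $Z$ be the set of integers within $n\,g_\infty(A)$ of such a number, where we use the bound on $g_\infty(A)$ from Proposition~\ref{prop:ehk}(c). Then $|Z|\le L^{g(a,d)}$ and $\vz\in Z^n$.

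To optimize over $\Sol\cap Z^n$, treat the components of the primal graph separately. In each one, take a variable whose removal lowers the treedepth, try all its values in $Z$, and recurse. This takes time $|Z|^d L^{g(a,d)}$.
\end{proof}

\subsection{The Proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:round} with accuracy $\eps':=\eps/(2d+4)$. This loses a factor $1+\eps'$ and gives an instance of length $\poly(L/\eps')$. If $\td_P(A)\le d$, solve it by Lemma~\ref{lem:primal}.

Otherwise $\td_D(A)\le d$. Use $\tilde f$ as the profit for part~1 and as the cost for part~2, and let the other function be zero. Apply Lemma~\ref{lem:dual} with accuracy $\eps'$ and with $W$ a zero row. For each box of the cover, find a feasible point in it, if there is one, by Proposition~\ref{prop:ehk}(e). Return the best point found.

Some box contains a feasible point and has value within a factor $(1+\eps')^{d+1}$ of the rounded optimum. Every point of that box is at least as good as the box itself. The total loss is at most $(1+\eps')^{d+2}\le e^{\eps/2}\le1+\eps$.
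\end{proof}

\section{Beyond Small Treedepth and Coefficients}\label{sec:beyond}

Lemma~\ref{lem:pattern} places no bound on the size of the vectors $\phi(v)$, and its proof allows them to depend on a few parameters. We use the second fact in Section~\ref{sec:4block} and the first in Sections~\ref{sec:cont} and~\ref{sec:minor}.

\subsection{4-block Matrices}\label{sec:4block}

A \emph{4-block} system of order $d$ has the form
\[
C_0\vy+\sum_{i=1}^NW_i\vx^i=\vb^0,\qquad C_i\vy+A_i\vx^i=\vb^i\quad(i=1,\dots,N),
\]
where every matrix shown has at most $d$ rows and at most $d$ columns. Both treedepths may be unbounded. For fixed $a$ and $d$, the integer feasibility of such a system with variable bounds can be decided, and a solution found, in polynomial time~\cite{DEGKO}.

\begin{theorem}\label{thm:4block}
For fixed $a,d,\eps$, both guarantees of Theorem~\ref{thm:main} can be met in polynomial time for 4-block systems of order $d$.
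\end{theorem}
\begin{proof}
Round the objective. For each integer $\vy$, let $S_i(\vy)$ be the feasible set of block $i$. The family $\QQ_i$ of all products of steps of block $i$ has polynomial size, and it is a $1$-cover of $(S_i(\vy),W_i)$ for every $\vy$. We run the algorithm of Lemma~\ref{lem:compose} for all $\vy$ at once.

Let $M=M(a,d)$ be a positive common multiple of all nonzero subdeterminants of the matrices $A_i$. Fix $Q\in\QQ_i$. A vertex of the relaxation of $S_i(\vy)\cap Q$ is obtained by setting some variables to endpoints of $Q$ and solving a nonsingular subsystem for the rest. So it equals $\xi(\vy)$ for one of boundedly many affine maps $\xi$ with coefficients in $\frac1M\Z$.

By Proposition~\ref{prop:ehk}(b,d), if $S_i(\vy)\cap Q$ is nonempty, then every linear function has a maximizer over it of the form $\xi(\vy)+\delta$. Here $\delta$ has entries in $\frac1M\Z$ and $\|\delta\|_\infty\le d(2da+1)^d$. Call the triple $(Q,\xi,\delta)$ \emph{available at $\vy$} if $\xi(\vy)+\delta\in S_i(\vy)\cap Q$. The points given by the available triples can serve as the set $X_Q$ of Lemma~\ref{lem:vertex}. We therefore take the triples as options.

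Availability is determined by $\vy\bmod M$ and by the signs of some affine functions of $\vy$. The vector $\phi(v)$ is affine in $\vy$. When $v$ is available, $\phi(v)$ is integral and its bit length is bounded independently of $\vy$. So one choice of the heights $\omega_v$ in Lemma~\ref{lem:pattern} works for all $\vy$, and the functions~\eqref{eq:signs} have degree at most two in $(\vy,\vc)$.

By Proposition~\ref{prop:signs}, we can run through all residues and all realizable sign vectors in polynomial time. For each choice of $H$ and the thresholds, this lists every pattern that occurs for some $\vy$. The other choices in the algorithm do not depend on $\vy$. We obtain one polynomial-size family that is a $(1+\eps)$-cover of $(\prod_iS_i(\vy),W)$ for every $\vy$.

Multiply its boxes by all products of steps of $\vy$. Test each resulting box for feasibility, return the best solution found, and rescale $\eps$.
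\end{proof}

\begin{remark}
The size of the entries of $C_0,\dots,C_N$ matters only in the final feasibility test. They may therefore be large whenever a feasibility algorithm allows it; see~\cite{JOW,KLL}.
\end{remark}

\subsection{Continuous Variables and Arbitrary Coefficients}\label{sec:cont}

Now let $\vx$ range over $\R^n$. We take the terms of the objective to be explicitly given nonnegative step functions with rational breakpoints. Costs are lower semicontinuous and profits are upper semicontinuous, as is usual for fixed charges and rewards.

\begin{theorem}\label{thm:cont}
For fixed $d$ and $\eps$, both guarantees of Theorem~\ref{thm:main} can be met in polynomial time over $\{\vx\in\R^n\mid A\vx=\vb,\ \vl\le\vx\le\vu\}$, for such objectives and with no bound on the entries of $A$.
\end{theorem}

A \emph{circuit} of $A$ is a nonzero kernel vector of minimal support. The following known bound replaces the bound on $g_1$; we include the proof.

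\begin{lemma}\label{lem:circuit}
If $\td_D(A)\le d$, then every circuit of $A$ has at most $2^d$ nonzero entries.
\end{lemma}
\begin{proof}
A circuit $\vx$ is supported in one block. If the block has no rows, the support has size one. Otherwise, delete a row that lowers the treedepth of the block, obtaining $A'$. The vectors of $\ker A'$ supported within the support of $\vx$ form a space of dimension at most two, which is spanned by circuits of $A'$. So the support of $\vx$ is covered by two circuits of $A'$, and induction applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Take as steps the single breakpoints and the closed intervals between consecutive breakpoints. By semicontinuity, the smallest box containing a point has the same cost and profit as that point.

Suppose $\td_D(A)\le d$. By Lemma~\ref{lem:circuit}, we can list the circuits $\vg$ of each $A_i$, up to scaling, in polynomial time. In Lemma~\ref{lem:vertex}, use the hyperplanes orthogonal to the nonzero vectors $W_i\vg$ and solve linear programs. There are polynomially many cells. The proof is unchanged, because a point that no feasible circuit direction improves is optimal.

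Lemma~\ref{lem:mix} now holds with error zero, since $S_i\cap Q$ is convex. So no repair is needed, and we take $R:=0$. After clearing the denominators of $\phi$, Lemmas~\ref{lem:compose} and~\ref{lem:dual} and Section~\ref{sec:proof} go through with no reference to $a$.

Suppose $\td_P(A)\le d$. In the proof of Lemma~\ref{lem:primal}, let $Q$ be the smallest box containing an optimum. The vertex $\vy$ is then itself optimal. The vector $(\mu,-q)$ is a circuit, so $y_j$ is determined by at most $2^d$ of the equations $B\vy=\vs$. Each of these is a row of $A\vx=\vb$ or sets a variable to a breakpoint. Trying all such sets of equations gives polynomially many candidate values, and we finish as before.
\end{proof}

\subsection{Packing and Covering with an Excluded Minor}\label{sec:minor}

We now prove Theorem~\ref{thm:minor}. After applying Lemma~\ref{lem:round}, we may restrict each $x_j$ to an explicit finite set $Z_j$. For~\eqref{Cov} these are the right endpoints of the steps, and for~\eqref{Pack} the left endpoints. Let $S\subseteq\prod_jZ_j$ be the resulting feasible set. It is closed under coordinatewise maxima for~\eqref{Cov} and under coordinatewise minima for~\eqref{Pack}. These operations will replace joins, mixing and repair.

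\begin{definition}[Representative set]
Let $W$ be a nonnegative integer matrix with $r\ge0$ rows. A set $X\subseteq S$ is \emph{$\alpha$-representative for $(S,W)$} if for every $\vx^*\in S$ there is $\vx\in X$ with
\begin{align*}
W\vx&\ge W\vx^* \ \text{ and }\ f(\vx)\le\alpha f(\vx^*) &&\text{for~\eqref{Cov}},\\
W\vx&\le W\vx^* \ \text{ and }\ f(\vx)\ge f(\vx^*)/\alpha &&\text{for~\eqref{Pack}}.
\end{align*}
\end{definition}

\begin{lemma}[Monotone Composition]\label{lem:monotone}
Fix $r$ and $0<\eps\le1$. Given $\alpha$-representative sets $X_i$ for $(S_i,W_i)$, one can compute in polynomial time an $\alpha(1+\eps)$-representative set for $\bigl(\prod_iS_i,(W_1~\cdots~W_N)\bigr)$.
\end{lemma}
\begin{proof}
Put $k:=r+1$ and $\kappa:=\lceil4k/\eps\rceil$. The options of block $i$ are the points $\vx\in X_i$, with $\phi(\vx):=(W_i\vx,f(\vx))$. Go through all choices of
\begin{itemize}
\item a set $H$ of at most $\kappa$ blocks, and an option for each of them;
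\item a threshold $\theta$, equal to zero or to the value of an option;
\item a pattern $T$ from Lemma~\ref{lem:pattern} for the options of value at most $\theta$ in the other blocks.
\end{itemize}
In each block $i\notin H$, take the coordinatewise maximum of $T_i$ for~\eqref{Cov}, or the minimum for~\eqref{Pack}. Output the resulting feasible point.

Fix $\vx^*$. Take representatives $\vx^i\in X_i$ of its blocks, and let $F:=\sum_if(\vx^i)$. Choose $H:=\{i\mid f(\vx^i)>F/\kappa\}$ with the options $\vx^i$, and let $\theta\le F/\kappa$ be the largest remaining value, or zero. Some listed pattern represents $\sum_{i\notin H}\phi(\vx^i)$.

Since $W_i$ is nonnegative, the image of the maximum of $T_i$ is at least the image of any convex combination of $T_i$, and the image of the minimum is at most that. This gives the condition on $W$. For~\eqref{Cov}, each coordinate of the maximum is a coordinate of some option, so the cost is at most $F+2k\theta\le(1+\eps)F$. For~\eqref{Pack}, only mixed blocks lose value, so the profit is at least $F-k\theta\ge F/(1+\eps)$.
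\end{proof}

A \emph{layering} of a graph assigns integers to its vertices so that adjacent vertices differ by at most one. Given positive integers $w_1,w_2,\dots$, the \emph{Baker game} is played on a graph as follows. In round $i$, the first player either deletes a vertex or names a layering. In the second case, the opponent picks $w_i$ consecutive layers, and play continues on the subgraph that they induce. The game ends when no vertex remains.

\begin{proposition}[Dvořák~\cite{Dv}]\label{prop:baker}
For every $h$ and every sequence $w_1,w_2,\dots$ there is a number $\tau$ with the following property. On every graph with no $K_h$ minor, the first player can end the game within $\tau$ rounds, using a strategy whose moves are computable in polynomial time.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
Assume $\eps\le1$. Put $\eps_i:=\eps/2^i$, $q_i:=\lceil4/\eps_i\rceil$ and $w_i:=q_i+2$. Follow the strategy of Proposition~\ref{prop:baker} on the incidence graph. Say that an instance \emph{lives on} an induced subgraph $G$ if its rows and variables are the vertices of $G$ and each nonzero coefficient corresponds to an edge of $G$. Put $\alpha_i:=\prod_{t\ge i}(1+\eps_t)^2$.

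\begin{claim}
Let $G$ be a graph that can occur at the start of round $i$. For any instance living on $G$ and any nonnegative $W$ with fewer than $i$ rows, an $\alpha_i$-representative set can be computed in polynomial time.
\end{claim}

We use downward induction on $i\le\tau+1$. The claim is trivial if $G$ is empty. Otherwise there are three cases, according to the move of the first player.

\emph{A variable $x_j$ is deleted.} Substitute each value in $Z_j$ for $x_j$ and recurse. Extend the resulting solutions by that value, and take the union.

\emph{A row is deleted.} Move the row to $W$, recurse, and keep the solutions that satisfy the row. If $\vx^*$ satisfies the row, then so does its representative.

\emph{A layering is named.} Write $q:=q_i$. For each shift $s\in\{0,\dots,q-1\}$, cut the layers into \emph{cores} of $q$ consecutive layers, each starting at a layer congruent to $s$ modulo $q$. A \emph{slab} is a core together with one more layer on each side. Each slab is a legal reply of the opponent.

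For each nonempty slab, build an instance that lives on it. The instance has its own copy of each variable in the slab. It keeps the rows of the core, all of whose variables lie in the slab. The rows in the two outer layers become zero rows with right-hand side zero.

A variable has two copies if it lies in the first or last layer of its core, and one copy otherwise. The copy in the slab of its own core keeps its column of $W$, and the other copy gets a zero column. For~\eqref{Cov}, every copy has cost $f_j$. For~\eqref{Pack}, a variable with one copy has profit $f_j$, and both copies of any other variable have profit zero.

Apply induction to each slab, and combine the results by Lemma~\ref{lem:monotone} with accuracy $\eps_i$. Map each combined solution back by giving each variable the maximum of its copies for~\eqref{Cov}, or the minimum for~\eqref{Pack}. Every row belongs to some core and $A$ is nonnegative, so the result is feasible. Its image under $W$ and its objective value are at least as good as those of the combined solution. Output the union of these points over all shifts.

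Now fix a feasible $\vx^*$. Each variable is duplicated for exactly two of the $q$ shifts. So for some shift, the duplicated variables account for at most $(2/q)f(\vx^*)\le(\eps_i/2)f(\vx^*)$. Copying $\vx^*$ into the slabs of this shift gives a feasible point with the same image under $W$, whose value is within a factor $1+\eps_i$ of $f(\vx^*)$. Its representative loses a further factor $\alpha_{i+1}(1+\eps_i)$. The total loss is at most $\alpha_i$.

In each case there are polynomially many recursive calls, and the depth is at most $\tau$. This proves the claim. Apply it with $i=1$ and no rows in $W$, and return the best point. Together with the rounding, the loss is at most $(1+\eps)\alpha_1\le(1+\eps)e^{2\eps}$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Fixed-charge and Concave-cost Flows}

The fixed-charge problem goes back to Hirsch and Dantzig~\cite{HD}. Consider a directed graph with $k$ commodities, balances $b_v^c$, and capacities $u_e$, all in binary. Let each $f_e$ be nonnegative and nondecreasing. The integer flow problem is
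\[
\min\sum_ef_e(z_e):\quad \sum_{e\text{ out of }v}x_e^c-\sum_{e\text{ into }v}x_e^c=b_v^c,\quad z_e=\sum_{c=1}^kx_e^c,\quad 0\le x_e^c,z_e\le u_e .
\]
If the underlying graph has treedepth $t$, then the dual treedepth is at most $kt+1$. To see this, delete the $k$ balance rows of a vertex whenever that vertex would be deleted; the arc rows are then isolated.

\begin{corollary}
For fixed $k$ and $t$, capacitated integer $k$-commodity flow with nonnegative nondecreasing arc costs has a PTAS on graphs of treedepth $t$.
\end{corollary}

This includes fixed-charge transportation with a fixed number of sources and any number of destinations.

\subsection{$n$-fold IP, Tables and Sparse Solutions}

The $n$-fold and tree-fold matrices with fixed block dimensions and a fixed number of levels have bounded dual treedepth~\cite{EHK}. The weighted Hamming distance to a given vector is unimodal.

\begin{corollary}
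For such programs with bounded entries, there is a PTAS for finding a feasible point at minimum weighted Hamming distance from a given vector. In particular there is a PTAS for finding a solution of minimum support.
\end{corollary}

For example, fix $l$ and $m$. One can change nearly the fewest possible cells of an $l\times m\times n$ table so that it meets prescribed line sums exactly.

\subsection{Multi-stage Stochastic IP}

Multi-stage stochastic matrices with a fixed number of stages, and of variables per stage, have bounded primal treedepth~\cite{EHK}.

\begin{corollary}
Such programs with bounded entries have an FPTAS for every nonnegative separable objective. For explicitly given piecewise linear separable objectives, convex or not, they can be solved exactly in polynomial time.
\end{corollary}

The second statement is Lemma~\ref{lem:primal}. It covers set-up costs at every node of the scenario tree.

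\subsection{Small Treewidth and Planar Programs}

The treewidth of the incidence graph exceeds the primal treewidth and the dual treewidth by at most one (see~\cite{EHK}). Adding $t$ vertices to a graph with no $K_h$ minor gives a graph with no $K_{h+t}$ minor.

\begin{corollary}
Problems~\eqref{Pack} and~\eqref{Cov} have a PTAS if, after deleting a fixed number of rows and columns, $A$ has a planar incidence graph, bounded primal treewidth, or bounded dual treewidth.
\end{corollary}

One special case is multidimensional knapsack with a planar conflict graph. Another is planar demand matching with a fixed number of additional budget constraints.

\section{Hardness and Lower Bounds}\label{sec:hard}

Feasibility of~\eqref{IP} is NP-hard for one row with large entries, and also for $a=2$ and primal or dual treewidth two~\cite{EHK}. So Theorem~\ref{thm:main} needs both of its parameters. Theorem~\ref{thm:minor} cannot allow packing and covering rows together, since one of each expresses \textsc{Subset Sum}. Nor can the excluded minor be replaced by bounded degree, since independent set and vertex cover are APX-hard in cubic graphs~\cite{AK}. It remains to examine the objective and the running time.

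\subsection{Minimization without Unimodality}

The reduction for concave objectives in~\cite{EHK} gives the following.

\begin{proposition}\label{prop:unimodal}
For $A=(1~\cdots~1)$ and nonnegative separable concave $f$, it is NP-hard to decide whether $\min_{\Sol}f=0$. Hence no finite approximation ratio is possible unless $\mathsf P=\mathsf{NP}$.
\end{proposition}
\begin{proof}
Given a \textsc{Subset Sum} instance $a_1,\dots,a_n,b$, take $\sum_jx_j=b$, $0\le x_j\le a_j$ and $f_j(x):=x(a_j-x)$. Solutions of cost zero correspond to subsets with sum $b$.
\end{proof}

\subsection{Dependence on the Accuracy}

We adapt the reduction of Kulik and Shachnai for two-dimensional knapsack~\cite{KS}, moving the large numbers from the matrix into the bounds.

\begin{proposition}\label{prop:eptas}
Let $A$ have entries in $\{0,\pm1\}$ and $\td_D(A)\le3$, and let each $f_j$ be nondecreasing with values in $\{0,1\}$. Then neither minimization nor maximization has an FPTAS unless $\mathsf P=\mathsf{NP}$, or an EPTAS unless $\mathsf{FPT}=\mathsf{W[1]}$.
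\end{proposition}
\begin{proof}
Deciding whether exactly $k$ of the positive integers $a_1,\dots,a_n$ sum to $b$ is NP-hard, and it is $\mathsf{W[1]}$-hard with parameter $k$~\cite{DF}. Put $M:=b+\max_ia_i$ and consider the system
\begin{gather*}
\sum_ix_i=b,\qquad\sum_iy_i=kM-b,\qquad z_i=x_i+y_i,\\
0\le x_i\le a_i,\qquad0\le y_i\le M-a_i,\qquad0\le z_i\le M .
\end{gather*}
Deleting the first two rows leaves no edges in the dual graph. If the system is infeasible, the answer is no.

Every solution has $\sum_iz_i=kM$. So at least $k$ of the $z_i$ are positive, and at most $k$ of them equal $M$. Either bound is attained exactly when $k$ of the $z_i$ equal $M$ and the rest vanish. This is possible if and only if $k$ of the $a_i$ sum to $b$. Now minimize the number of positive $z_i$, or maximize the number of $z_i$ equal to $M$. Accuracy $\eps=1/(2k)$ decides the instance.
\end{proof}

Two questions remain open. We do not know whether the exponent in Theorem~\ref{thm:main} can be made linear in $1/\eps$. We also do not know whether Theorem~\ref{thm:main} holds for totally unimodular matrices of bounded treewidth, where feasibility is no obstacle.

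\end{document}
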